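# ON SHRINKAGE TOWARDS AN ESTIMATOR WITH A GIVEN PATTERN OF DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Let $X\sim N_p(\theta,I)$, with squared error loss. We study estimators*

$$d(X)=X+g(X-f(X)),$$

*where all that is known about the pivot $f$ is which observations each of its components may use. We show that a rule $g$, not almost everywhere zero, can be minimax for all such pivots if and only if there are three coordinates whose pivots use none of those three observations. In particular, Stein's phenomenon disappears in every dimension when each mean may depend arbitrarily on the earlier observations. For forecasts whose first three values are fixed in advance, an explicit rule is minimax and has risk at most that of the forecasts plus $O(\log p)$. We also determine the largest saving at a perfect pivot when the risk is bounded by $p+\epsilon$ over the whole class. It is $p-\min\{p,\log_2\log(1/\epsilon)\}+O(\log p)$ for forecasts ($\epsilon\le 1/e$), but only of order $\{\epsilon p\log(ep/\epsilon)\}^{1/2}$ for leave-one-out predictions ($\epsilon\le p$).*

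AMS subject classifications: 62 C 15, 62 C 20, 62 J 07

Key words: admissibility, minimaxity, shrinkage estimators, random pivot, cross-fitting, leave-one-out prediction

## 1. Introduction

Stein (1956) showed that the usual estimator of a normal mean is admissible in one and two dimensions and inadmissible from three onwards. Let

$$X\sim N_p(\theta,I),\qquad R(\theta,d)=E_\theta\|d(X)-\theta\|^2 . \tag{1.1}$$

The minimax risk is $p$, so $d$ is minimax exactly when $R(\theta,d)\le p$ for every $\theta$.

The estimator of James and Stein (1961) saves much only near the point towards which it shrinks. The choice of that point therefore matters, as Berger (1982) stressed. George (1986), and recently Bhagwat, Strawderman and George (2026), use several fixed targets. Stein (1981) and Li and Hwang (1984) use a linear smoother of the data. Sengupta (1991) proposed to take any estimator $f(X)$ as the target, or pivot, and considered

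$$d(X)=X-\frac{r(\frac12\|X-f(X)\|^2)}{\|X-f(X)\|^2}\,(X-f(X)). \tag{1.2}$$

He proved minimaxity under conditions on the trace and the extreme eigenvalues of the symmetrized Jacobian of $f$. Some restriction is unavoidable, since a target chosen from the data can reverse the Stein effect (Perlman and Chaudhuri, 2012).

For a pivot produced by a forecaster or by a complicated regression method, one can seldom bound the Jacobian. What one does know is which observations were available when each component of $f$ was computed. This information is sometimes enough. Ignatiadis and Wager (2019, Theorem 6) split the data into two folds of size at least five, predict each fold from the other by any method, and obtain an estimator that dominates $X$. Their result leaves open what happens with one-step forecasts, with leave-one-out predictions, or with any other design.

We ask for which designs a single rule

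$$d_{g,f}(X)=X+g(X-f(X)) \tag{1.3}$$

can be minimax for every pivot obeying the design. Here $g$ is any Borel function, so (1.3) includes (1.2) and the cross-fitted estimator. Theorem 2.1 answers this for all designs: three coordinates must be withheld together from their own pivots. Thus some cross-fitting is necessary as well as sufficient. For constant pivots the condition reduces to Stein's $p\ge3$.

Forecasts and leave-one-out predictions both fail the condition, but by very different margins. Suppose that the risk may be as large as $p+1$. A rule for forecasts can then save $p-O(\log p)$ when the pivot is perfect. A rule for leave-one-out predictions can save only the order $(p\log p)^{1/2}$, which is already attained by treating each coordinate separately.

The negative results concern one rule serving a whole class of pivots. They do not exclude procedures tailored to a known $f$, or procedures that evaluate $f$ again on altered data.

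Section 2 states the main result, and Section 2.1 gives examples. Section 3 constructs a minimax rule for forecasts. Section 3.1 finds the optimal savings, and Section 3.2 extends the negative results beyond the form (1.3). The main result is proved in the appendix.

Throughout, $\varphi$ is the standard normal density, and $c$, $C$ are positive absolute constants whose values may change.

## 2. Shrinking towards an estimator with a given pattern

Let $V=\{1,\dots,p\}$. A *pattern* is a family $N=(N_1,\dots,N_p)$ of subsets of $V$, where $j\in N_j$ is allowed. Let $\mathcal P(N)$ be the class of Borel maps $f:\mathbb R^p\to\mathbb R^p$ such that $f_j(x)$ depends only on $(x_i:i\in N_j)$. A rule $g$ is *minimax for $N$* if

$$R(\theta,d_{g,f})\le p\quad\text{for all }\theta\in\mathbb R^p\text{ and all }f\in\mathcal P(N).$$

A three-element set $T\subset V$ is a *free triple* if $N_j\cap T=\emptyset$ for every $j\in T$. It *avoids* $i$ if $i\notin N_j$ for every $j\in T$. A free triple avoids each of its own members.

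**Theorem 2.1.** *Let $N$ be any pattern.*

*a) If $N$ has a free triple, there is a rule $g$ with $R(\theta,d_{g,f})<p$ for all $\theta$ and all $f\in\mathcal P(N)$. If it has none, every rule that is minimax for $N$ vanishes almost everywhere.*

*b) For each $i\in V$, there is a rule that is minimax for $N$ and has $g_i$ not almost everywhere zero if and only if some free triple avoids $i$.*

We record the notation used in all the proofs. Put $\xi=X-\theta$ and

$$Y=X-f(X)=\xi+\mu(\xi),\qquad \mu(\xi)=\theta-f(\theta+\xi).$$

As $f$ ranges over $\mathcal P(N)$, so does $\mu$. We have

$$R(\theta,d_{g,f})-p=E\,\ell_g(\xi,Y),\qquad \ell_g(\xi,y)=2\xi'g(y)+\|g(y)\|^2 . \tag{2.1}$$

The function $\ell_g$ is convex in $g$ and is at least $-\|\xi\|^2$. By Fubini's theorem, an upper bound on (2.1) for a class of maps $\mu$ persists when $\mu$ is drawn from that class at random, independently of $\xi$. Conditioning on $Y$ gives

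$$E\,\ell_g(\xi,Y)=E\|g(Y)+E(\xi|Y)\|^2-E\|E(\xi|Y)\|^2 . \tag{2.2}$$

Finally, suppose that $g_i$ involves only coordinates $y_j$ with $i\notin N_j$. Stein's (1981) identity, applied conditionally on the components of $\xi$ other than $\xi_i$, gives

$$E\,\xi_ig_i(Y)=E\,\partial_ig_i(Y), \tag{2.3}$$

provided $g_i$ is absolutely continuous in $y_i$ and both sides are integrable.

**Remark 1.** Call a map *simple* if it takes finitely many values and is locally constant outside a Lebesgue null set. The impossibility proofs for Theorems 2.1, 3.2 and 3.3 use the risk bound only for simple pivots.

It is therefore also enough to assume the bound for bounded smooth pivots. Indeed, mollifying a simple $f$ preserves its pattern. For almost every $x$, it also leaves $f$ unchanged near $x$ once the bandwidth is small. Fatou's lemma then transfers the risk bound to $f$.

**Remark 2.** The Jacobian of a smooth forecast is strictly triangular, so its trace and all its eigenvalues vanish. By Example 2 below, no nontrivial rule is minimax for all such pivots. Hence Sengupta's conditions on the symmetrized Jacobian cannot be replaced by a condition on the trace alone, however large $p$ is and whatever nontrivial $r$ is used in (1.2).

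### 2.1. Some examples

**Example 1.** In cross-fitting, $V$ is partitioned into folds and $N_j$ is the complement of the fold containing $j$. A nontrivial minimax rule exists exactly when some fold has at least three members. In particular there is none for the leave-one-out pattern

$$\mathsf L:\quad N_j=V\setminus\{j\}.$$

If a window is left out, so that $N_j=\{i:|i-j|>w\}$ and $p\ge 3$, the condition is $w\ge2$.

**Example 2.** Forecasts made $h$ steps ahead have $N_t=\{s:s\le t-h\}$. For $p\ge3$, there is a free triple exactly when $h\ge3$. Write $\mathsf F$ for the pattern with $h=1$.

The result for $\mathsf F$ can be stated without pivots. Suppose that

$$Y_t=\mu_t(Y_1,\dots,Y_{t-1})+\xi_t,\qquad t=1,\dots,p, \tag{2.4}$$

with independent standard normal errors and unknown Borel functions $\mu_t$. The realized means are to be estimated under squared error loss. *Then $Y$ is admissible, and is the unique minimax estimator, for every $p$.*

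To see this, note that $(Y_s)_{s<t}$ and $(\xi_s)_{s<t}$ determine each other recursively. So $Y+g(Y)$ has risk at most $p$ throughout (2.4) exactly when $g$ is minimax for $\mathsf F$. In that case $g=0$ almost everywhere, and $Y$ has a density. For comparison, Privault and Réveillac (2008) formulate a continuous-time problem with adapted drift, and evaluate their Stein-type estimators for deterministic drift.

**Example 3.** Let $\theta_i$ be estimated by an observer who sees only $(X_j:j\in S_i)$, where $i\in S_i$. *The observers can jointly dominate $X$ if and only if some three of them all see one another's observations.*

Sufficiency follows from the James–Stein estimator. Conversely, let $X+g(X)$ be such an estimator with risk at most $p$, and put $\tilde g(a)=Eg(a+\xi)$. By Step 1 of the appendix, $\tilde g$ and its first derivatives are bounded. Since $\operatorname{div}\tilde g(a)=E\xi'g(a+\xi)$, Jensen's inequality gives $2\operatorname{div}\tilde g+\|\tilde g\|^2\le0$.

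By (2.3), $\tilde g$ is minimax for the pattern $N_j=\{i:j\notin S_i\}$. The free triples of this pattern are the triples of observers who see one another. If there is none, then $\tilde g=0$, and completeness gives $g=0$ almost everywhere.

## 3. Shrinking towards forecasts and leave-one-out predictions

From now on $p\ge3$. Suppose that the first three forecasts are issued before any data are seen. This creates one free triple, and one is enough to make nearly full use of all the remaining forecasts.

Define $b_3=1$ and, for $t\ge4$,

$$c_t=\sqrt{4+b_{t-1}}-2,\qquad b_t=b_{t-1}+2c_t .$$

With $S_t=y_1^2+\dots+y_t^2$, let

$$g_t(y)=-\frac{y_t}{S_3}\quad(t\le3),\qquad g_t(y)=-\frac{c_t\,y_t}{S_t}\quad(t\ge4). \tag{3.1}$$

The estimate of $\theta_t$ is available at time $\max(t,3)$ and does not depend on $p$.

**Theorem 3.1.** *Let $f\in\mathcal P(\mathsf F)$ have constant components $f_1,f_2,f_3$, and let $g$ be given by (3.1). Then, for every $\theta$,*

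$$R(\theta,d_{g,f})\le p-b_p\,E_\theta\|X-f(X)\|^{-2}<p. \tag{3.2}$$

*If $R_0=R(\theta,f)$ is finite, then also*

$$R(\theta,d_{g,f})\le\frac{pR_0}{p+R_0}+C\log p . \tag{3.3}$$

**Proof.** The first three coordinates form a James–Stein estimator and contribute $-E(b_3/S_3)$ to (2.1). For $t\ge4$ we have $c_t^2+4c_t=b_{t-1}$ and $y_t^2/S_t^2\le 1/S_{t-1}-1/S_t$. Therefore

$$2\partial_tg_t+g_t^2=-\frac{2c_t}{S_t}+\frac{b_{t-1}y_t^2}{S_t^2}\le\frac{b_{t-1}}{S_{t-1}}-\frac{b_t}{S_t}. \tag{3.4}$$

All the terms are integrable, because $E(1/S_t)\le E(1/S_3)\le1$. Applying (2.3) and summing proves (3.2).

The numbers $u_t=(4+b_t)^{1/2}$ increase from $u_3=\sqrt5$ and satisfy $u_t^2=(u_{t-1}+1)^2-5$. Thus

$$u_t-u_{t-1}=1-\frac5{u_t+u_{t-1}+1}\ge\frac1{12}.$$

It follows that $u_t\ge t/12$. Substituting this in the same identity gives $u_p\ge p-C\log p$, and so

$$b_p\ge p^2-Cp\log p. \tag{3.5}$$

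Since $E\xi_t\mu_t=0$, we have $ES_p=p+R_0$. Now (3.3) follows from (3.2), (3.5) and Jensen's inequality. ∎

**Remark 3.** Including the current observation in the denominator of (3.1) recalls the on-line regression methods of Vovk (2001) and Azoury and Warmuth (2001). Here it lets the saving already made pay for the next step.

### 3.1. Optimal shrinkage under a bound on the risk

When there is no free triple, we may ask how much can be gained by relaxing minimaxity slightly. We adapt the criteria of Hodges and Lehmann (1952) and Bickel (1983).

**Definition 3.1.** The *saving* of a rule is its risk reduction when the pivot is constant and equal to $\theta$, namely

$$\gamma(g)=p-E\|\xi+g(\xi)\|^2 .$$

Let $\Gamma(N,\epsilon)$ be the supremum of $\gamma(g)$ over rules with $R(\theta,d_{g,f})\le p+\epsilon$ for all $\theta$ and all $f\in\mathcal P(N)$.

For unrestricted pivots $\Gamma\le\epsilon$, as is seen by taking $Y=-\xi$ in (2.1). The next two theorems treat $\mathsf F$ and $\mathsf L$.

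**Theorem 3.2.** *For $p\ge3$ and $0<\epsilon\le1/e$,*

$$\big|\,p-\Gamma(\mathsf F,\epsilon)-\min\{p,\log_2\log(1/\epsilon)\}\,\big|\le C\log p .$$

**Proof.** *Construction of a rule.* Let $k=\lceil\log_2\log(1/\epsilon)\rceil$. If $k\ge p$, take $g=0$. Otherwise put $\psi(y)=y(1+y^2)^{-1/2}$ and $W_0=\epsilon$. For $t\le k$ define

$$g_t=-\sqrt{W_{t-1}}\;\psi(y_t),\qquad W_t=2\sqrt{W_{t-1}}\;\psi'(y_t).$$

Then $0<W_t\le4$ and $2\partial_tg_t+g_t^2\le W_{t-1}-W_t$. For $t>k$ define

$$g_t=-c_{t-k+3}\,y_t/S_t^*,\qquad S_t^*=W_k^{-1}+y_{k+1}^2+\dots+y_t^2 .$$

By (2.3) and the calculation (3.4), every forecast satisfies

$$E\ell_g\le\epsilon-b_{p-k+3}\,E(1/S_p^*)\le\epsilon .$$

When $\mu=0$, Jensen's inequality gives $EW_t^{-1}\le c_0(EW_{t-1}^{-1})^{1/2}$, where $c_0=\frac12E(1+\xi_1^2)^{3/2}>1$. Hence $EW_k^{-1}\le c_0^2\epsilon^{-2^{-k}}\le ec_0^2$. By (3.5),

$$\gamma(g)\ge\frac{b_{p-k+3}}{p-k+ec_0^2}-\epsilon\ge p-k-C\log p .$$

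*A bound for every rule.* Put $B=6p^5$. It suffices to show that, for integers $1\le k\le p$,

$$\log(1/\epsilon)\ge B2^k\quad\text{implies}\quad p-\Gamma(\mathsf F,\epsilon)\ge k-C. \tag{3.6}$$

Indeed, one then takes the largest such $k$. If there is none, the trivial bound $\Gamma\le p$ is enough.

Let $g$ satisfy the risk bound. We use wide normal priors, as in Blyth (1951), but let their widths react to the data. Set

$$L_t=\exp(B2^{k-t}),\qquad K=L_1\cdots L_k,\qquad\text{so that}\quad L_t\cdots L_k=e^{-B}L_t^2 .$$

Let $\mu_t=v_t\zeta_t$ with independent standard normal $\zeta_t$. Here $v_t=L_t$ if $t\le k$ and $|Y_s|\le p$ for all $s<t$, and $v_t=Ke^B$ otherwise. Denote expectation under this random forecast by $E_1$.

The joint density of $(\xi,Y)$ is $\prod_t\varphi(\xi_t)\,v_t^{-1}\varphi((y_t-\xi_t)/v_t)$, and each $v_t$ is a function of the earlier $y_s$. Consequently $E_1(\xi_t|Y)=Y_t/(1+v_t^2)$. The probability that $v_t=L_t$ is at most $p^p/(L_1\cdots L_{t-1})$. Therefore

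$$I:=E_1\|E_1(\xi|Y)\|^2=\sum_tE_1\frac1{1+v_t^2}\le\frac{(p^{p+1}+p)e^{-B}}K .$$

Also $\epsilon\le e^{-B}/K$. By (2.2),

$$E_1\ell_g\ge-I,\qquad E_1\|g(Y)\|^2\le4(I+\epsilon). \tag{3.7}$$

Let a bar denote the first $k$ coordinates, and let $Q=[-p,p]^k$. Consider the subprobability density

$$\sigma(\bar\xi,\bar y)=1_Q(\bar y)\prod_{t\le k}\varphi(y_t)\,1\{|\xi_t+py_t|\le\tfrac12\}\le1 .$$

On its support, $|\xi_t|\le2p^2$ and $|y_t-\xi_t|\le L_t$. The density of $(\bar\xi,\bar Y)$ there is therefore at least $\alpha=K^{-1}e^{-5p^5}$. Using $(\bar\xi,\bar Y)$ and an independent uniform variable, rejection sampling gives an event $H$ on which $(\bar\xi,\bar Y)$ has subprobability density $\alpha\sigma$.

Change the forecast by setting $\mu_t=0$ for $t>k$ on $H$, and write $E_2$ for the new expectation. Both forecasts are simple for almost every value of the auxiliary variables, and they agree off $H$. Hence

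$$E_2(\ell_g;H)\le\epsilon-E_1\ell_g+E_1(\ell_g;H).$$

Put $\delta=(I+\epsilon)/\alpha\le3p^{p+1}e^{-p^5}$. Since $E_1(\|\xi\|^2;H)\le4p^5\alpha$, (3.7) and the Cauchy–Schwarz inequality give

$$\alpha^{-1}E_2(\ell_g;H)\le5\delta+8(p^5\delta)^{1/2}\le1 .$$

Under $\sigma$, the conditional mean of $\bar\xi$ is $-p\bar y$. With $Z\sim N_p(0,I)$, and using $2Z_tg_t+g_t^2\ge-Z_t^2$ for $t>k$, we get

$$\alpha^{-1}E_2(\ell_g;H)\ge-2p\,E\{\bar Z'\bar g(Z)1_Q(\bar Z)\}-p .$$

Thus $2E\{\bar Z'\bar g(Z)1_Q(\bar Z)\}\ge-2$, and

$$p-\gamma(g)\ge E\{\|\bar Z+\bar g(Z)\|^21_Q(\bar Z)\}\ge E\{\|\bar Z\|^21_Q(\bar Z)\}-2\ge k-C .$$

This proves (3.6). ∎

Leave-one-out predictions behave quite differently.

**Theorem 3.3.** *For $p\ge 3$ and $0<\epsilon\le p$,*

$$c\sqrt{\epsilon p\log(ep/\epsilon)}\le\Gamma(\mathsf L,\epsilon)\le C\sqrt{\epsilon p\log(ep/\epsilon)} .$$

*The lower bound is attained by a rule of the form $g_i(y)=g_0(y_i)$.*

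The upper bound uses the familiar modular-sum strategy for hat-guessing games; see Butler, Hajiaghayi, Kleinberg and Leighton (2008). No component of the pivot sees its own observation. Nevertheless all components can be made to err in a prescribed way at once, with a probability that depends on $p$ only through $p/\epsilon$. The lattice prior below is in the spirit of Mallows (1978).

**Proof.** Let $g$ satisfy the risk bound. Put $L=\lceil(p/\epsilon)^{1/2}\rceil$ and $h=\{\log(eL)\}^{-1/2}$. Define measures on the line by

$$\lambda=\sum_{j\in\mathbb Z}e^{-(jh)^2/(2L^2)}\delta_{jh},\qquad \nu(du)=Ae^{-u^2/(2L^2)}du,\qquad m=\nu+\tfrac54\lambda-\tfrac14\delta_0 .$$

Choose $A\in[7,8]$ so that the total mass $q$ of $m$ is an integer. Then $q\le CL/h$, and the density of $\nu$ exceeds $4$ on $[-L,L]$.

*Step 1: one coordinate.* In Steps 1 and 2, $\xi$ is a scalar standard normal variable. Independently of it, form a list of $q$ numbers consisting of:

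- a distinguished entry $0$;
- the $8L$ points in $[-L,L)$ of a uniformly shifted grid with spacing $1/4$;
- $q-8L-1$ independent draws from the normalization of $m-\delta_0-4\cdot1_{[-L,L]}(u)\,du$.

The expected counting measure of the list is $m$. Put the list in uniformly random order and write it as $(a(s):s\in\mathbb Z_q)$.

Let $k(u|\xi)$ be the $N(-3\xi/2,3/4)$ density. Select each grid point $u$ with probability $\frac5{24}k(u|\xi)$, and select the distinguished entry otherwise. This is possible because unimodality gives

$$\tfrac14\sum_uk(u|\xi)\le1+\tfrac14\max_u k(u|\xi)<\tfrac65 .$$

Let $\kappa\in\mathbb Z_q$ be the index selected, and put $Y^s=\xi+a(\kappa+s)$.

Given $\xi$, the variable $a(\kappa)$ has density $\frac56k(u|\xi)$ on $[-L,L]$ and is otherwise zero. Let $(\xi,\xi^*)$ be standard bivariate normal with correlation $-1/2$, and let $D=\xi^*-\xi$. The conditional density of $D$ is $k(\cdot|\xi)$, and the pair $(\xi,\xi^*)$ is exchangeable. So for test functions $\Psi$,

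$$E\Psi(\xi,Y^0)=E\Psi(\xi,\xi)+\tfrac56E\big[\{\Psi(\xi^*,\xi)-\Psi(\xi,\xi)\}1\{|D|\le L\}\big].$$

It follows that

$$Y^0\sim N(0,1),\qquad E(\xi|Y^0=y)=-\tfrac14y-\eta(y), \tag{3.8}$$

where $\eta(y)=\frac56E(D1\{|D|>L\}\,|\,\xi=y)$. Moreover $\int\eta^2\varphi\le ED^4/L^2=27/L^2$.

*Step 2: the entries not selected.* For $s\ne0$, the random ordering makes $a(\kappa+s)$ a uniform choice among the other $q-1$ entries. Hence

$$(q-1)\,\mathrm{Law}(\xi,a(\kappa+s))=N(0,1)\otimes m-\mathrm{Law}(\xi,a(\kappa)).$$

Put $M=(\nu+\frac54\lambda)*\varphi$. By (3.8), $Y^s$ has density $w/(q-1)$ with $w=M-\frac54\varphi$, and

$$w(y)E(\xi|Y^s=y)=-(m*\varphi)'(y)+\{\tfrac14y+\eta(y)\}\varphi(y)=-M'(y)+\eta(y)\varphi(y).$$

Since $M(y)\ge4\int_{-1}^1\varphi(y-u)du\ge8e^{-1/2}\varphi(y)$, we have $w\ge M/2\ge\varphi$. Therefore

$$J:=(q-1)E\{E(\xi|Y^s)^2\}\le4\int\frac{M'^2}M+\frac{54}{L^2}.$$

The functional $\int M'^2/M$ is subadditive in $M$. The Gaussian term $\nu*\varphi$ contributes at most $C/L$. For the other term, put $v=L^2/(1+L^2)\ge\frac12$. Completing the square and applying Poisson summation gives

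$$(\lambda*\varphi)(y)=\frac{\sqrt v}h\,e^{-y^2/(2+2L^2)}\{1+\tau(y)\},\qquad \tau(y)=2\sum_{n\ge1}e^{-2\pi^2vn^2/h^2}\cos\frac{2\pi nvy}h .$$

Here $|\tau|\le\frac12$ and $|\tau'|\le Ce^{-1/h^2}\le C/L$. This term thus contributes at most $C/(hL)$, and

$$J\le C/(hL). \tag{3.9}$$

*Step 3: all coordinates together.* Make the construction independently in each coordinate, using an auxiliary uniform variable for each selection. For $r\in\mathbb Z_q$ let

$$\mu_i=a_i\Big(r-\sum_{j\ne i}\kappa_j\Big),\qquad i=1,\dots,p .$$

Given the auxiliary variables, $\mu_i$ does not depend on $\xi_i$, and $\mu$ is almost surely simple. Also $\mu_i=a_i(\kappa_i+s)$, where $s=r-\sum_j\kappa_j$ is the same for all $i$. As $r$ runs through $\mathbb Z_q$, so does $s$. Adding the $q$ risk bounds gives

$$\sum_{s\in\mathbb Z_q}E\ell_g(\xi,Y^s)\le q\epsilon . \tag{3.10}$$

For each fixed $s$, the pairs $(\xi_i,Y_i^s)$ are independent. By (2.2), the terms with $s\ne0$ sum to at least $-pJ$. By (3.8), with $Z\sim N_p(0,I)$, the term with $s=0$ equals

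$$E\Big\{-\tfrac12Z'g(Z)-2\sum_i\eta(Z_i)g_i(Z)+\|g(Z)\|^2\Big\}\ge\tfrac14\gamma(g)-\frac{27p}{L^2}.$$

With (3.9) and (3.10), this gives $\gamma(g)\le C(L\epsilon+p/L)/h$, which is the upper bound.

*Step 4: a coordinatewise rule.* Let $t=\epsilon/p$. By monotonicity in $\epsilon$, we may assume that $t\le t_0$ for a small absolute constant $t_0$. For $\omega\ge1$ put

$$\chi(y)=\int_{-\omega}^{\omega}\Big(1-\frac{|s|}\omega\Big)e^{s^2/2}\,\frac{\sin sy}s\,ds .$$

Then $E\chi'(u+\xi_1)$ is the Fejér kernel

$$F(u)=\frac{2(1-\cos\omega u)}{\omega u^2}\ge0,\qquad F(0)=\omega,\qquad \int_0^\infty F=\pi .$$

The difference $\chi(y)-\int_0^yF$ is the sine transform on $[-\omega,\omega]$ of $(1-|s|/\omega)(e^{s^2/2}-1)/s$. That function vanishes at $\pm\omega$, and it and its derivative have $L^1$ norms at most $Ce^{\omega^2}$. Integration by parts therefore gives an absolute constant $C_1$ such that

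$$\{\chi(y)+\arctan y\}^2\le C_1\Big(1+\frac{e^{2\omega^2}}{1+y^2}\Big).$$

Choose $\beta=(t/C_1)^{1/2}$ and $e^{2\omega^2}=2/(C_1\beta)$, and let $g_0=-\beta(\chi+\arctan)$. Then

$$2g_0'+g_0^2\le t-2\beta\chi' .$$

For a leave-one-out pivot, $Y_i$ is $N(\mu_i,1)$ given the other errors. Each coordinate thus contributes at most $t-2\beta EF(\mu_i)\le t$ to (2.1). The saving is at least $p(2\beta\omega-t)\ge cp\{t\log(e/t)\}^{1/2}$. ∎

**Remark 4.** By Theorem 3.3, a rule that saves a fixed fraction of $p$ at a perfect pivot exceeds the minimax risk by a fixed fraction of $p$ for some leave-one-out pivot and some $\theta$. This applies in particular to James–Stein shrinkage of the leave-one-out residuals.

### 3.2. Rules of a more general form

We finally consider estimators $D(X,f(X))$ with an arbitrary Borel function $D$. Such an estimator can be minimax by ignoring $f$ and shrinking towards the origin. To require that it benefit from the pivot, we ask for a saving wherever a perfect pivot happens to lie. The averaging argument of Hunt and Stein (see Kiefer, 1957) then leads back to (1.3).

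**Proposition 3.1.** *Suppose that $D(X,f(X))$ has risk at most $p+\epsilon$ for all $\theta$ and all simple $f\in\mathcal P(N)$. Suppose also that $E_\theta\|D(X,\theta)-\theta\|^2\le p-\gamma$ for all $\theta$. Then some rule $g$ satisfies the same risk bound for simple pivots and has $\gamma(g)\ge\gamma$.*

**Proof.** Put $G(x,y)=D(x,x-y)-x$. For every simple $\mu\in\mathcal P(N)$ and every $\theta$,

$$E\|\xi+G(\theta+\xi,Y)\|^2\le p+\epsilon,\qquad Y=\xi+\mu(\xi).$$

Average over $\theta$ with the density $w_n(\theta)\propto e^{-\|\theta\|/n}$, and let $g_n(y)=\int G(x,y)w_n(x)dx$. Since $w_n(x-\xi)\ge e^{-\|\xi\|/n}w_n(x)$, Jensen's inequality gives

$$E\{e^{-\|\xi\|/n}\|\xi+g_n(Y)\|^2\}\le p+\epsilon .$$

When $\mu=0$, the right side may be replaced by $p-\gamma$. That case shows that the $g_n$ are defined almost everywhere and are bounded in $L^2$ for the weight $e^{-\|y\|-\|y\|^2/2}$.

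By weak compactness and Mazur's lemma, suitable convex combinations of $g_n,g_{n+1},\dots$ converge almost everywhere to some $g$. For simple $\mu$ the vector $Y$ has a density, so convexity and Fatou's lemma give both conclusions. ∎

Hence, without a free triple, no such estimator can have $\epsilon=0$ and $\gamma>0$. The upper bounds on the saving in Theorems 3.2 and 3.3 also apply to $\gamma$. By the mollification in Remark 1, all this remains true when the pivots are smooth and $D$ may also use their derivatives at $X$, because a simple pivot has zero derivatives almost everywhere.

We have determined the size of $\Gamma(N,\epsilon)$ only for the patterns $\mathsf F$ and $\mathsf L$. Its order for a general pattern remains open.

## APPENDIX

**Proof of Theorem 2.1.** *Sufficiency.* Let $T$ be a free triple. Put $S=1+\sum_{j\in T}y_j^2$, and let $g_j=-y_j/S$ for $j\in T$. Then

$$\sum_{j\in T}(2\partial_jg_j+g_j^2)=-\frac6S+\frac{5(S-1)}{S^2}\le-\frac1S .$$

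By (2.3), these coordinates contribute at most $-E(1/S)$ to (2.1). Setting the other components equal to zero proves the first assertion of (a), and sufficiency in (b) for $i\in T$.

Suppose next that $T$ avoids some $i\notin T$. Then $S$, evaluated at $Y$, is independent of $\xi_i$. The additional component $g_i=-\tanh(y_i)/(3S)$ contributes at most $(\frac23+\frac19)E(1/S)$. The risk therefore remains below $p$.

*Necessity.* For $A\subset V$, give $A$ the induced pattern $(N_j\cap A)_{j\in A}$. Its free triples are the free triples of $N$ that lie in $A$. Let $\mathcal M(A)$ be the set of bounded Lipschitz maps $g:\mathbb R^A\to\mathbb R^A$ such that

$$E\ell_g(\xi,\xi+\mu(\xi))\le0 \tag{A.1}$$

for all simple $\mu$ with the induced pattern. We set $\mathcal M(\emptyset)=\{0\}$. Adding a constant to $\mu$ preserves its pattern. Hence, by Jensen's inequality, (A.1) is preserved when $g$ is replaced by an average of its translates.

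*Step 1: reduction to $\mathcal M(V)$.* Let a Borel rule $g$ satisfy (A.1) on $V$. Taking $\mu$ constant gives $E\|g(a+\xi)\|^2\le4p$ for every $a$. So $\tilde g(a)=Eg(a+\xi)$ and its Jacobian $E\{g(a+\xi)\xi'\}$ are bounded, and $\tilde g\in\mathcal M(V)$. By completeness of the normal location family, $\tilde g_i=0$ implies $g_i=0$ almost everywhere. It is thus enough to consider members of $\mathcal M(V)$.

*Step 2.* Let $B$ be a proper subset of $A$ with $\mathcal M(B)=\{0\}$, and let $g\in\mathcal M(A)$. Let $U_n$ be independent of $\xi$, with zero coordinates in $B$ and independent $N(0,n^2)$ coordinates in $A\setminus B$. We claim that

$$E\|g(a+\xi+U_n)\|^2\to0\quad\text{as }n\to\infty,\text{ for every }a\in\mathbb R^A. \tag{A.2}$$

The functions $g^n(y)=Eg(y+U_n)$ belong to $\mathcal M(A)$ and have a common bound and a common Lipschitz constant. Their derivatives in the coordinates of $A\setminus B$ are uniformly $O(1/n)$. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence that converges locally uniformly. The limit $h$ depends only on $y_B$, and it lies in $\mathcal M(A)$ by dominated convergence.

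Apply (A.1) to $h$, with $\mu$ zero outside $B$ and $\mu_B$ depending only on $\xi_B$. Then $h(Y)$ is independent of $\xi_{A\setminus B}$, so

$$E\ell_{h_B}(\xi_B,Y_B)+E\|h_{A\setminus B}(Y_B)\|^2\le0 .$$

Thus $h_B\in\mathcal M(B)$, which gives $h_B=0$. The same inequality with $\mu=0$ then gives $h_{A\setminus B}=0$. Hence $g^n\to0$ pointwise. Finally, (A.1) with the random constant $\mu=a+U_n$ yields

$$E\|g(a+\xi+U_n)\|^2\le-2E\,\xi'g^n(a+\xi)\to0 .$$

This proves (A.2).

*Step 3.* Let $i\in A$ and $B=\{j\in A:i\notin N_j\}$. We claim that

$$\mathcal M(B)=\{0\}\quad\text{implies}\quad g_i=0\ \text{ for every }g\in\mathcal M(A). \tag{A.3}$$

This is trivial if $B=A$. Otherwise, for an interval $J$, consider

$$\mu=a+U_n\,1\{\xi_i\notin J\}.$$

Only coordinates outside $B$ react to $\xi_i$. So for each value of $U_n$ this map is simple and has the required pattern. By (A.2) and the Cauchy–Schwarz inequality, the contribution of the event $\{\xi_i\notin J\}$ to (A.1) tends to zero. Therefore

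$$E\{\ell_g(\xi,a+\xi);\ \xi_i\in J\}\le0 .$$

Since $g$ is bounded and continuous, we may divide by $P(\xi_i\in J)$ and shrink $J$ to a point $s$. This gives $E\{\ell_g(\xi,a+\xi)\,|\,\xi_i=s\}\le0$ for all $s$ and $a$.

Now fix $u$ and take $a_i=u-s$. Writing $-i$ for the remaining coordinates, we obtain

$$2s\,Eg_i(u,a_{-i}+\xi_{-i})+b(u,a_{-i})\le0\quad\text{for all real }s,$$

where $b(u,a_{-i})$ is finite and does not depend on $s$. The coefficient of $s$ must vanish. As $u$ and $a_{-i}$ are arbitrary, completeness and continuity give $g_i=0$.

*Step 4.* We show by induction on $|A|$ that $\mathcal M(A)=\{0\}$ whenever $A$ contains no free triple. Let $g\in\mathcal M(A)$ and

$$A_0=\{i\in A:\ i\notin N_j\text{ for every }j\in A\}.$$

If $i\in A\setminus A_0$, the set $B$ of Step 3 is a proper subset of $A$. The induction hypothesis and (A.3) then give $g_i=0$.

Any three members of $A_0$ would form a free triple, so $|A_0|\le2$. If $A_0$ is empty we are done. Otherwise fix $a\in\mathbb R^{A\setminus A_0}$ and put

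$$h(z)=Eg_{A_0}(z,\,a+\xi_{A\setminus A_0}),\qquad z\in\mathbb R^{A_0}.$$

By (A.1) for constant $\mu$ and Jensen's inequality, $z+h(z)$ is a minimax estimator of a normal mean in dimension at most two. If $h\ne0$, strict convexity shows that $z+h(z)/2$ dominates the usual estimator. This contradicts its admissibility in these dimensions (Stein, 1956). So $h=0$ for every $a$, and completeness gives $g_{A_0}=0$.

*Step 5.* Suppose that no free triple avoids $i$. Then $B=\{j\in V:i\notin N_j\}$ contains no free triple, so $\mathcal M(B)=\{0\}$ by Step 4. By (A.3) and Step 1, $g_i=0$ almost everywhere for every rule that is minimax for $N$. This proves necessity in (b). Applying it to every $i$ proves the second assertion of (a). ∎
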